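\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\trans}{{\rm T}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\eps}{\varepsilon}
\newcommand{\smax}{\sigma_{\rm max}}

\begin{document}

\title{Grouping effect of simplified sparse CCA:\\
a proof by exchanging two weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse canonical correlation analysis (SCCA) relates two sets of variables
through a sparse weight vector on each side. For the simplified SCCA model,
Liu, Long and Shen established a grouping effect: if the L2 constraint is
strongly active, two selected variables with high correlation have nearly
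equal weights. In this paper, we prove their theorem by comparing the optimal
weight vector with a single other vector, the one in which the two weights are
exchanged. The proof takes a few lines and has no cases. It also gives more
than the original statement, since it needs no condition on the signs, covers
zero weights, and removes a data-dependent factor from the bound. An example
shows that the resulting bound is attained.
\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA) \cite{Hotelling1936} measures how two
blocks of variables are related. From observations
$\mat{X}\in\real^{n\times p}$ and $\mat{Y}\in\real^{n\times q}$ on $n$
subjects, it computes weights $\mat{u}$ and $\mat{v}$ for which
$\mat{X}\mat{u}$ and $\mat{Y}\mat{v}$ have the largest correlation. Sparse CCA
(SCCA) adds L1 constraints so that only some of the variables are selected. In
its simplified form \cite{Witten2009}, the weights are normalized by their
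Euclidean norms.

Liu, Long and Shen \cite[Theorem III.2]{Liu2020} showed that the simplified
model treats correlated variables alike, by bounding the gap between two
nonzero weights in terms of the correlation of the two variables. Theirs is the
only proof of this theorem that we know of in the literature. Like the argument
of Zou and Hastie for the elastic net \cite{Zou2005}, it writes the
Karush--Kuhn--Tucker (KKT) equations for two coordinates and combines them so
that the L1 subgradients cancel. The cancellation needs both weights to be
nonzero, and their signs determine which combination works. Related bounds are
available for structured SCCA \cite{Du2016}. For the elastic net, the sign
condition was removed by Zhou \cite{Zhou2013}.

However, the theorem does not depend on the coordinate form of the optimality
conditions. It follows from the fact that exchanging two coordinates maps the
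L1 ball to itself. Symmetry arguments of this kind are familiar elsewhere. An
exchange shows that proximal maps of symmetric functions respect the order of
the coordinates \cite[Lemma 2.2]{Jia2024}, and for symmetric convex functions
these maps are known not to enlarge the gaps between coordinates
\cite{Celentano2019}. Figueiredo and Nowak \cite{Figueiredo2014} proved
clustering in ordered weighted L1 regression by transferring weight between two
coefficients. We apply the exchange idea to SCCA, and use none of these results
in the proof.

The paper makes two contributions.
\begin{itemize}
\item The grouping theorem of \cite{Liu2020} is obtained by one substitution
into the inequality that defines its hypothesis. No coordinate equations, sign
cases or solution formula are needed.
\item The same argument strengthens the theorem. It applies to all pairs of
variables, whether selected or not. The original estimate through the row-wise
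maxima of the data is replaced by the triangle inequality, which is shorter and
at least as tight.
\end{itemize}

\emph{Notation}: We write $\mat{x}_i$ and $\mat{y}_k$ for the columns of
$\mat{X}$ and $\mat{Y}$, and $\mat{e}_i$ for the $i$-th coordinate vector. The
Euclidean norm is $\norm{\cdot}$, the L1 norm is $\norm{\cdot}_1$, and
$\smax(\cdot)$ is the largest singular value.

\section{Sparse CCA model}
\label{sec:model}

Throughout, every column of $\mat{X}$ and $\mat{Y}$ has mean zero and norm one,
so that $r_{ij}=\mat{x}_i^\trans\mat{x}_j$ and
$r'_{ij}=\mat{y}_i^\trans\mat{y}_j$ are sample correlations. For $c_1,c_2>0$,
the simplified SCCA model is
\begin{equation}\label{equ:model}
\begin{aligned}
&\underset{\mat{u},\mat{v}}{\text{maximize}}
  && \mat{u}^\trans\mat{X}^\trans\mat{Y}\mat{v}\\
&\text{subject to}
  && \norm{\mat{u}}^2\le 1,\ \norm{\mat{u}}_1\le c_1\\
& && \norm{\mat{v}}^2\le 1,\ \norm{\mat{v}}_1\le c_2 .
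\end{aligned}
\end{equation}

At an optimal solution $(\mat{u}^*,\mat{v}^*)$, the L2 constraint on $\mat{u}$
is \emph{strongly active} if it has a Lagrange multiplier $\alpha_1>0$. That
is, $\norm{\mat{u}^*}=1$, and $\mat{u}^*$ satisfies the first-order condition
for maximizing
$\mat{u}^\trans\mat{X}^\trans\mat{Y}\mat{v}^*-\alpha_1\norm{\mat{u}}^2$
over the L1 ball:
\begin{equation}\label{equ:active}
\left(\mat{X}^\trans\mat{Y}\mat{v}^*-2\alpha_1\mat{u}^*\right)^\trans
(\mat{u}^*-\mat{z})\ge 0
\quad\text{if }\norm{\mat{z}}_1\le c_1 .
\end{equation}
A multiplier $\alpha_2$ for $\mat{v}$ is defined in the same way.

The number called $\alpha_1$ in \cite{Liu2020} satisfies \eqref{equ:active}.
Indeed, it is defined there by
$\mat{X}^\trans\mat{Y}\mat{v}^*-2\alpha_1\mat{u}^*=\lambda_1\mat{s}$, where
$\lambda_1\ge0$, $\abs{s_k}\le1$ for all $k$, and
$\lambda_1\mat{s}^\trans\mat{u}^*=\lambda_1\norm{\mat{u}^*}_1=\lambda_1c_1$.
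Since $\mat{s}^\trans\mat{z}\le\norm{\mat{z}}_1\le c_1$, this gives
\eqref{equ:active}.

\section{Grouping effect analysis}
\label{sec:analysis}

The case of two identical variables suggests the proof. If
$\mat{x}_i=\mat{x}_j$, exchanging $u_i$ and $u_j$ preserves both the L1 ball
and the function
$\mat{u}^\trans\mat{X}^\trans\mat{Y}\mat{v}^*-\alpha_1\norm{\mat{u}}^2$.
This function is strictly concave and so has only one maximizer on the ball,
which forces $u_i^*=u_j^*$. For arbitrary variables, we insert the exchanged
vector into \eqref{equ:active}.

\begin{thm}\label{thm:main}
Let $(\mat{u}^*,\mat{v}^*)$ solve \eqref{equ:model}, and let $i\ne j$ and
$\eps\in\{1,-1\}$. If the L2 constraint on $\mat{u}$ is strongly active with
multiplier $\alpha_1$, then
\begin{equation}\label{equ:u_bound}
\abs{u_i^*-\eps u_j^*}\le
\frac{\min\left(\smax(\mat{Y}),c_2\right)}{\alpha_1}
\sqrt{\frac{1-\eps r_{ij}}{2}} .
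\end{equation}
If the L2 constraint on $\mat{v}$ is strongly active with multiplier
$\alpha_2$, then
\begin{equation}\label{equ:v_bound}
\abs{v_i^*-\eps v_j^*}\le
\frac{\min\left(\smax(\mat{X}),c_1\right)}{\alpha_2}
\sqrt{\frac{1-\eps r'_{ij}}{2}} .
\end{equation}
\end{thm}

\begin{proof}
Put $d=u_i^*-\eps u_j^*$ and $\mat{z}=\mat{u}^*-d(\mat{e}_i-\eps\mat{e}_j)$.
Then $z_i=\eps u_j^*$, $z_j=\eps u_i^*$, and the other entries are unchanged,
so $\norm{\mat{z}}_1=\norm{\mat{u}^*}_1\le c_1$. For this $\mat{z}$, condition
\eqref{equ:active} and the Cauchy--Schwarz inequality give
\begin{equation}\label{equ:key}
\begin{aligned}
2\alpha_1d^2
&\le d\,(\mat{x}_i-\eps\mat{x}_j)^\trans\mat{Y}\mat{v}^*\\
&\le \abs{d}\sqrt{2(1-\eps r_{ij})}\,\norm{\mat{Y}\mat{v}^*} .
\end{aligned}
\end{equation}
Here $\norm{\mat{Y}\mat{v}^*}\le\smax(\mat{Y})$ because
$\norm{\mat{v}^*}\le1$, and
$\norm{\mat{Y}\mat{v}^*}\le\sum_k\abs{v_k^*}\norm{\mat{y}_k}\le c_2$.
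This proves \eqref{equ:u_bound}. Interchanging the two data sets gives
\eqref{equ:v_bound}.
\end{proof}

The four inequalities of \cite[Theorem III.2]{Liu2020} follow at once. The two
for $\mat{u}^*$ are \eqref{equ:u_bound} for $u_i^*u_j^*\neq0$ and
$\eps={\rm sign}(u_i^*u_j^*)$, with $c_2$ replaced by
\[
c_2\sqrt{\sum_{\ell=1}^n\max_{1\le k\le q}y_{\ell k}^2}
\;\ge\; c_2\norm{\mat{y}_1}=c_2 .
\]
The two for $\mat{v}^*$ come from \eqref{equ:v_bound} in the same way. For
$i=j$ the original statement is trivial.

\begin{remark}[A constant depending only on the data]\label{rem:constant}
The proof in \cite{Liu2020} takes $\alpha_1$ to be the multiplier, as we do,
while the statement there describes it as a function of
$(\mat{X},\mat{Y},c_1,c_2)$ alone. The multiplier can vary between optimal
solutions (Section~\ref{subsec:multiplier}), but the statement also holds in
this literal sense.

Let $\beta$ be the smallest positive number of the form
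\[
\tfrac12\min\left(\smax(\mat{Y}),c_2\right)\sqrt{(1\pm r_{ij})/2},
\qquad 1\le i,j\le p .
\]
With $\beta$ in place of $\alpha_1$, the right side of \eqref{equ:u_bound} is
either zero, in which case Theorem~\ref{thm:main} gives the inequality, or at
least $2$, in which case it is trivial. Now take the largest multiplier at each
strongly active optimal solution, and let $\gamma\ge0$ be the infimum of these
numbers. Then \eqref{equ:u_bound} holds at all such solutions with the single
constant $\max(\beta,\gamma)>0$. This constant depends only on
$(\mat{X},\mat{Y},c_1,c_2)$, and it is no smaller than the multiplier whenever
the solutions share one. The same applies to $\alpha_2$.
\end{remark}

\section{Examples and discussion}
\label{sec:discussion}

The observations below describe the scope of Theorem~\ref{thm:main}. They are
not needed for its proof.

\subsection{Unselected variables and other constraints}

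Suppose that variable $j$ is not selected, so $u_j^*=0$. Choosing $\eps$ with
$\eps r_{ij}=\abs{r_{ij}}$ in \eqref{equ:u_bound} yields
\[
\abs{u_i^*}\le
\frac{\min\left(\smax(\mat{Y}),c_2\right)}{\alpha_1}
\sqrt{\frac{1-\abs{r_{ij}}}{2}} .
\]
Dropping one variable therefore limits the weight of every variable highly
correlated with it. This case bears directly on joint selection, and it is
excluded by the sign conditions in \cite{Liu2020}.

The derivation of \eqref{equ:key} used the L1 ball only to know that $\mat{z}$
belongs to it. Hence \eqref{equ:key} holds with any convex set invariant under
signed permutations in its place, for example an ordered weighted L1 ball. The
optimality of $\mat{v}^*$ was not used either. Thus \eqref{equ:u_bound} holds
after each exact $\mat{u}$-update of the alternating algorithm
\cite{Witten2009,Liu2020}, provided that the current $\mat{v}$ is feasible and
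the update has a positive multiplier.

\subsection{The bound is attained}

Let $p=2$, $q=1$, $c_1=2$ and $c_2=1$. Take any $\mat{x}_1\ne\mat{x}_2$ and set
$\mat{y}_1=(\mat{x}_1-\mat{x}_2)/\norm{\mat{x}_1-\mat{x}_2}$. Then
$\mat{X}^\trans\mat{y}_1=(b,-b)^\trans$ with $b=\sqrt{(1-r_{12})/2}$. By the
Cauchy--Schwarz inequality, $\mat{u}^*=(1,-1)^\trans/\sqrt2$ and $v^*=1$ are
optimal. The first factor in \eqref{equ:active} vanishes for
$\alpha_1=b/\sqrt2$. With $\eps=1$, both sides of \eqref{equ:u_bound} equal
$\sqrt2$.

\subsection{The multiplier can depend on the solution}
\label{subsec:multiplier}

Let $n=4$, $p=q=2$, $c_1=7/5$ and $c_2=1$. Take orthonormal centered vectors
$\mat{x}_1,\mat{x}_2$, and centered unit vectors $\mat{y}_1,\mat{y}_2$ with
\[
\mat{X}^\trans\mat{y}_1=\tfrac{5}{14}(1,1)^\trans,\qquad
\mat{X}^\trans\mat{y}_2=\tfrac12\left(\tfrac45,\tfrac35\right)^\trans .
\]
These exist because both right sides have norm less than one and the centered
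vectors form a space of dimension three. Every feasible $\mat{u}$ satisfies
$\abs{\mat{u}^\trans\mat{X}^\trans\mat{y}_k}\le1/2$ for $k=1,2$, so the
objective is at most $1/2$. This value is attained at
\[
\mat{u}^*=\left(\tfrac45,\tfrac35\right)^\trans,\qquad
\mat{v}^*=(1-t,t)^\trans,\qquad 0<t\le1 .
\]
Condition \eqref{equ:active} holds with $\alpha_1=t/4$, since its first factor
is then $\frac{5}{14}(1-t)(1,1)^\trans$. Testing
$\mat{z}=\mat{u}^*\pm\frac15(1,-1)^\trans$ shows that no other multiplier is
possible. All these solutions are strongly active, and their multipliers fill
the interval $(0,1/4]$. This is the reason for Remark~\ref{rem:constant}.

\section{Conclusion}

The grouping effect of simplified SCCA comes from the symmetry of the L1 ball
together with a positive multiplier for the L2 constraint. Testing optimality
against the vector with two weights exchanged proves the theorem of Liu, Long
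and Shen. It does so for all signs, including zero weights, and with a bound
that is never larger than the original one.

\end{document}
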